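# Multiplayer Cost Games with Forgiving Nash Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard Nash equilibria of multiplayer games on graphs answer one wrong move with a punishment that never ends and that may harm the punishers. Subgame perfect equilibria exclude such threats, but need not exist. We call a Nash equilibrium *forgiving* if, after every history, following it leads in finitely many moves to a history after which it is again a Nash equilibrium. For deterministic turn-based games with finitely many players on a finite or countable graph, we prove that forgiving equilibria exist whenever the cost functions are Borel and take finitely many values. For bounded Borel costs, forgiving $\varepsilon$-equilibria exist. If the graph has $n$ vertices and each cost function can be minimised positionally in all finite one-player games, there is an exact finite-memory equilibrium that recovers within $n(n-1)$ moves. For any mixture of mean-payoff, discounted, price-per-reward, parity and non-negative reachability-price objectives, $n^4$ memory states suffice. Neither bound depends on the prices, the discount factors or the number of players.

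## 1 Introduction

A system of components with individual objectives can be modelled as a multiplayer game on a graph. A Nash equilibrium is then a protocol that no component wants to leave. Brihaye, De Pril and Schewe [5] showed that a large class of quantitative games has equilibria simple enough to be implemented. Every agent follows a main strategy, and the first agent who deviates is punished by the others for the rest of the play.

Such a protocol is fragile. After one accidental move, the agents may be asked to act against their own interests forever, and nothing suggests that they would. The classical remedy is subgame perfection, which requires an equilibrium after every history. But pure subgame perfect equilibria can fail to exist in a mean-payoff game with four vertices [22]. For Borel costs, even randomised approximate ones can fail to exist [10].

Some departure from equilibrium after a deviation is therefore unavoidable. We show that, under very general conditions, it can be made temporary.

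*Our contribution.* We study deterministic turn-based games with finitely many players who observe all moves and use pure strategies. We ask for a Nash equilibrium that returns to equilibrium after any finite sequence of wrong moves, made by any players. It must still deter a player who deviates again each time he is forgiven.

Our first result is that such *forgiving* equilibria exist for all Borel cost functions with finitely many values, and up to any $\varepsilon>0$ for all bounded Borel cost functions (Theorem 5). This strengthens the existence theorem of Mertens and Neyman [19] for deterministic games on countable graphs, with no further assumption on the costs.

Our second result concerns finite graphs. Suppose that each player has positional optimal strategies in the finite games that he plays alone. Then an exact finite-memory equilibrium recovers within $n(n-1)$ moves (Theorem 9). Neither hypothesis of [5], cost-prefix-linearity or coalition-determinacy, is assumed. If the costs are also cost-prefix-linear and can be maximised positionally, the memory is at most $n^4$ (Theorem 10). These are existence results: we do not claim that every equilibrium outcome can be sustained in this way.

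Both existence proofs follow one idea. Suppose that no outcome can be sustained by finite punishments, and blame each outcome on a player who cannot be deterred from leaving it. The players cannot all avoid blame. So, by determinacy, one of them can be confined by the others to outcomes that are blamed on him. This confinement turns out to be the missing punishment for his best outcome within it.

*Related work.* Equilibria with permanent threats are constructed in [19,23,5]. Their memory requirements are studied further in [16,17], and memoryless equilibria for qualitative objectives in [1]. The recent existence theorem for Blackwell games [3] also concerns incentives at the start of the play. Finite punishments are classical in repeated games [12], where their length depends on the payoffs and no move changes the game.

Subgame perfect equilibria exist for win/lose Borel objectives [25], and approximately for bounded lower or upper semicontinuous payoffs [9,21]. Weak subgame perfect equilibria exist for all costs with finite range [9,6]. They only resist finitely many deviations and need not be Nash equilibria. We know of no earlier theorem for all Borel games that keeps the Nash condition and also constrains incentives after every history.

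We borrow several tools. The operator in the proof of Theorem 5 is a variant of the elimination procedure of [11] and the negotiation function of [4], with a cooperation requirement reminiscent of obliging games [7]. The proof of Theorem 9 uses a first-cycle game [8,2]. Its statement is a multiplayer counterpart of the zero-sum lift from one to two players of Gimbert and Zielonka [13]. The proof of Theorem 10 uses edge saturation, as in [20].

*Organization of the paper.* Section 2 introduces the model and the problems. Section 3 states the results and proves the general existence theorem. Section 4 treats classical objectives. The remaining proofs and two limits on the results are in the Appendix.

## 2 General Background

**Definition 1.** A *multiplayer cost game* is a tuple $\mathcal G=(\Pi,V,(V_i)_{i\in\Pi},E,(c_i)_{i\in\Pi})$, where

- $\Pi$ is a finite set of players,
- $G=(V,E)$ is a finite or countable directed graph in which every vertex has a successor,
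- $(V_i)_{i\in\Pi}$ is a partition of $V$, and
- $c_i$ assigns to every *play* (infinite path of $G$) a cost in $\mathbb R\cup\{\pm\infty\}$, which player $i$ wants to minimise.

We write $c(\rho)=(c_i(\rho))_{i\in\Pi}$. Plays carry the usual product topology. A *history* is a non-empty finite path, and its *owner* is the player who controls its last vertex. We write $g\sqsubseteq h$, and say that $h$ extends $g$, if $g$ is a prefix of $h$, possibly equal to it.

A *strategy profile* $\sigma$ assigns to every history a successor of its last vertex. Its *outcome after $h$*, written $\langle\sigma\rangle_h$, is the play that starts with $h$ and then follows $\sigma$. The profile has *memory $m$* if it is computed by a Mealy automaton with at most $m$ states that reads vertices, as in [5]. It is *positional* if it depends only on the last vertex.

**Definition 2.** A profile $\sigma$ is an *$\varepsilon$-equilibrium after $h$* if
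$$c_i(\pi)\ \ge\ c_i(\langle\sigma\rangle_h)-\varepsilon$$
for every player $i$ and every play $\pi$ extending $h$ in which all other players follow $\sigma$ after $h$. It is a *forgiving $\varepsilon$-equilibrium* if

1. it is an $\varepsilon$-equilibrium after every one-vertex history, and
2. for every history $h$, it is an $\varepsilon$-equilibrium after some prefix of $\langle\sigma\rangle_h$ that extends $h$.

Its *recovery time* is at most $N$ if this prefix can always be chosen at most $N$ moves longer than $h$. For $\varepsilon=0$ we speak of a *(forgiving) Nash equilibrium*.

An $\varepsilon$-equilibrium after $g$ remains one after every longer prefix of $\langle\sigma\rangle_g$. So recovery lasts until the next deviation. Subgame perfect equilibria are the forgiving Nash equilibria with recovery time $0$.

**Example 3.** Let $V_1=\{A\}$ and $V_2=\{B\}$, with all four edges. Both players minimise their mean price. The price vector is $(1,0)$ on $AA$, $(0,1)$ on $AB$ and $BA$, and $(1+\delta,2)$ on $BB$, where $\delta>0$.

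In the equilibrium of [5], player 1 stays in $A$. If he ever moves to $B$, player 2 stays there forever and pays $2$, although always returning would cost him at most $1$. This equilibrium is not forgiving. If player 2 instead returns after $N$ loops, player 1 obtains $N(1+\delta)/(N+2)$ by deviating each time. This is profitable unless $N\ge 2/\delta$. So truncating punishments gives no bound that is independent of the prices.

**Example 4** ([22])**.** Player 1 moves from $A$ to $B$ or to a sink $A'$. Player 2 moves from $B$ to $A$ or to a sink $B'$. The cost vector is $(1,0)$ for reaching $A'$, $(2,1)$ for reaching $B'$, and $(0,2)$ for cycling forever. These costs can be written as mean prices.

There is no subgame perfect equilibrium. In such an equilibrium, no outcome could cycle forever, since player 2 would exit. No outcome from $A$ could reach $B'$, since player 1 would exit. So every outcome from $A$ would reach $A'$, and player 2 would never exit. But then player 1 would profit from cycling forever.

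We study the following questions.

**Problem 1.** Which multiplayer cost games have a forgiving Nash equilibrium?

**Problem 2.** When can its recovery time and memory be bounded in terms of the graph alone?

## 3 Results

We first give a general answer to Problem 1 and then turn to Problem 2.

**Theorem 5.** *Let $\mathcal G$ be a multiplayer cost game with Borel cost functions.*

1. *If the cost functions take finitely many values, $\mathcal G$ has a forgiving Nash equilibrium.*
2. *If their finite values are bounded, $\mathcal G$ has a forgiving $\varepsilon$-equilibrium for every $\varepsilon>0$.*

Item 2 follows from item 1 by rounding the finite costs down to multiples of $\varepsilon$. We prove item 1 in a stronger form.

**Definition 6.** A *solution at a history $h$* consists of a profile $\sigma$ on the extensions of $h$ and a set $C$ of such extensions, with $h\in C$, such that:

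- **(S1)** $\sigma$ is a Nash equilibrium after every $g\in C$;
- **(S2)** for every $g\sqsupseteq h$, all but finitely many prefixes of $\langle\sigma\rangle_g$ are in $C$;
- **(S3)** if $g\in C$ and $gv$ is a history outside $C$, then $c(\langle\sigma\rangle_{gv})=c(\langle\sigma\rangle_g)$.

By (S3), a single deviation at a history in $C$ is either accepted, in that the profile is at once in equilibrium again, or undone, in that nobody's cost changes.

*Proof of Theorem 5, item 1.* We show that every history has a solution. The solutions at the one-vertex histories then form a forgiving Nash equilibrium. Assume for a contradiction that $h_0$ has no solution. Let $X$ be the finite set of cost vectors.

**Step 1: freezing the solved subgames.** Let $U$ be the set of histories $g\sqsupseteq h_0$ such that no history between $h_0$ and $g$, both included, has a solution. It is countable and contains $h_0$. An *exit* is a history $e=gv\notin U$ with $g\in U$. Every exit $e$ has a solution, and we fix one, $(\sigma^e,C^e)$.

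A *run* is a play extending $h_0$ of one of two kinds. It is *inner* if all its prefixes from $h_0$ on are in $U$. It is *outer* if it equals $\langle\sigma^e\rangle_e$ for an exit $e$.

Let $g\in U$, and let $\tau$ prescribe a move at every history of $U$ that player $i$ does not own. The set $K$ of runs through $g$ that obey $\tau$ from $g$ on is an *$i$-trap at $g$*. We write $U(K)$ for the set of histories in $U$ that extend $g$ and are prefixes of runs in $K$. For $g'\in U(K)$, two facts are immediate:

- the set $K_{g'}$ of runs in $K$ through $g'$ is an $i$-trap at $g'$;
- if $i$ owns $g'$ and $g'v\in U$, then $g'v\in U(K)$.

**Step 2: a fixed point.** For $A\subseteq U\times X$, call a run $\rho$ *$A$-good* if $(g,c(\rho))\in A$ for all but finitely many of its prefixes $g\in U$. Outer runs are always $A$-good. For $x\in X$, an $i$-trap $K$ is an *$(A,x)$-sanction against $i$* if

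- **(a)** $c_i(\rho)\ge x_i$ for all $\rho\in K$, and
- **(b)** every history in $U(K)$ is a prefix of an $A$-good run in $K$ with cost vector $x$.

Let $F(A)$ be the set of pairs $(g,x)$ for which there is an $(A,x)$-sanction at $g$ against the owner of $g$. The operator $F$ is monotone. Put $A_0=U\times X$ and, for ordinals $\beta>0$,
$$A_\beta=\bigcap_{\alpha<\beta}F(A_\alpha).$$
This sequence is non-increasing, and $A_{\alpha+1}=F(A_\alpha)$. As $U\times X$ is countable, there is a countable ordinal $\theta$ with $A_{\theta+1}=A_\theta$. From now on $A=A_\theta$, so that $F(A)=A$.

Call a run $\rho$ *stable from $g$* if $g\in U$ is a prefix of $\rho$ and $(g',c(\rho))\in A$ for every prefix $g'\sqsupseteq g$ of $\rho$ in $U$. Such a run is $A$-good.

**Step 3: stable runs exist.**

**Lemma 7.** *For every $h\in U$, some run is stable from some $g\sqsupseteq h$.*

*Proof.* Suppose not. We give every run $\rho$ through $h$ a rank $r(\rho)$, and blame it on a player.

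- If $\rho$ is inner, it is not $A$-good. Let $r(\rho)\le\theta$ be the least ordinal for which it is not $A_{r(\rho)}$-good. Some player owns infinitely many prefixes $g\in U$ of $\rho$ with $(g,c(\rho))\notin A_{r(\rho)}$. We blame the first such player in a fixed order.
- If $\rho$ is outer, let $r(\rho)=\theta+1$. Its last prefix $g$ in $U$ satisfies $(g,c(\rho))\notin A=A_{r(\rho)}$. We blame the owner of $g$.

In both cases, $\rho$ is $A_\alpha$-good for all $\alpha<r(\rho)$. The set of runs blamed on a given player is Borel, since $c$ is Borel and its definition involves only countably many histories and ordinals.

For each $i$, consider the two-player game from $h$ in which $i$ plays against the other players and wins if the resulting run is not blamed on him. If every player had a winning strategy in his game, these strategies together would produce a run blamed on nobody. By Borel determinacy [18], there are therefore a player $i$ and an $i$-trap $K$ at $h$ whose runs are all blamed on $i$.

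We shrink $K$ twice. First, replace $K$ by a trap $K_g$ with as few cost vectors as possible. Now $c(K_g)=c(K)$ for all $g\in U(K)$. Choose $x\in c(K)$ with $x_i$ minimal, and put
$$\beta(g)=\sup\{r(\rho)\mid \rho\in K_g,\ c(\rho)=x\}\qquad\text{for } g\in U(K).$$
This ordinal does not increase when $g$ is extended. Second, replace $K$ by a trap $K_g$ with $\beta(g)$ minimal. Now $\beta(g)$ has the same value $\beta$ for all $g\in U(K)$.

Let $g\in U(K)$ be owned by $i$, and let $\alpha<\beta$. The trap $K_g$ satisfies (a) by the choice of $x$. Every history in $U(K_g)$ lies on a run of $K_g$ with cost vector $x$ and rank above $\alpha$, and this run is $A_\alpha$-good. So $K_g$ is an $(A_\alpha,x)$-sanction, and $(g,x)\in F(A_\alpha)$. As $\alpha<\beta$ was arbitrary, $(g,x)\in A_\beta$.

Finally, take $\rho\in K$ with $c(\rho)=x$. Since $r(\rho)\le\beta$, we have $(g,x)\in A_{r(\rho)}$ for every $g\in U(K)$ owned by $i$. If $\rho$ is inner, $U(K)$ contains all but finitely many of its prefixes. If $\rho$ is outer, $U(K)$ contains its last prefix in $U$. In neither case can $\rho$ be blamed on $i$, a contradiction. ∎

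**Step 4: one more solution.** By Lemma 7, some run $\rho^*$ is stable from some $g^*\in U$. We construct a solution at $g^*$, which contradicts the definition of $U$.

To every $g\in U$ extending $g^*$ we assign a *plan* $\pi(g)$, which is an $A$-good run through $g$. Some of these histories also carry a *record*. A record is a pair $(i,K)$, where $K$ is an $(A,c(\pi(g)))$-sanction against $i$ with $g\in U(K)$ and $\pi(g)\in K$. The history $g^*$ has plan $\rho^*$ and no record.

Suppose that $g$ has been treated. Let $j$ be its owner and $x=c(\pi(g))$. If $g$ carries a record $(j,K)$ about $j$, we call $K$ the *available sanction* at $g$. Otherwise, if $(g,x)\in A=F(A)$, we fix an $(A,x)$-sanction at $g$ against $j$ as the available one. In the remaining case none is available. We treat $gv\in U$ as follows.

1. If $gv$ is a prefix of $\pi(g)$, it inherits the plan and the record of $g$.
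2. If not, and a sanction $K$ is available, then $gv\in U(K)$. Its record is $(j,K)$. Its plan is an $A$-good run in $K$ through $gv$ with cost vector $x$, which exists by (b).
3. Otherwise $gv$ has no record. Its plan is any $A$-good run through $gv$, which exists by Lemma 7.

Let $\sigma$ follow the current plan inside $U$, and follow $\sigma^e$ from each exit $e$ on. Then $\langle\sigma\rangle_g=\pi(g)$ for $g\in U$. Let $C$ consist of the histories $g$ such that $\pi(g)$ is stable from $g$, together with the sets $C^e$ of the exits $e\sqsupseteq g^*$. We have $g^*\in C$.

From an exit on, (S1)–(S3) are inherited, so consider $g\in U$. If $\pi(g)$ is inner, (S2) holds because $\pi(g)$ is $A$-good. If it is outer, (S2) holds by the solution at its exit. If $g\in C$, a sanction is available at $g$. Hence $gv$ is either an exit, and so in $C$, or is treated by rule 1 or 2, which preserve the cost vector. This proves (S3).

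For (S1), let $g\in C\cap U$ and $x=c(\pi(g))$. Let $\rho$ be a play through $g$ in which only player $j$ deviates after $g$. We show that $c_j(\rho)\ge x_j$. If $\rho$ passes through an exit $e$, then $c_j(\rho)\ge c_j(\langle\sigma^e\rangle_e)$. So we may assume that $\rho$ is a run, and that it differs from $\pi(g)$.

The longest common prefix $g_1$ of these two runs is in $U$, is owned by $j$, and has plan $\pi(g)$. By stability, an $(A,x)$-sanction $K$ against $j$ is available at $g_1$. As only $j$ departs from the plans, every later prefix of $\rho$ in $U$ carries the record $(j,K)$. At these prefixes the other players follow plans in $K$, and thus obey the strategy that defines $K$. Since also $g_1\in U(K)$, we get $\rho\in K$. By (a), $c_j(\rho)\ge x_j$. ∎

For Problem 2 we need a hypothesis on each cost function. It refers to one-player games only.

**Definition 8.** An *unfolding* of $G$ is a finite directed graph without dead ends whose nodes are labelled by vertices of $G$, so that edges are mapped to edges. The cost of an infinite path is the cost of its sequence of labels.

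A cost function is *min-positional* if, in every unfolding, one can choose a successor $s(p)$ of each node $p$ such that, from every node, the path that follows $s$ has minimal cost. *Max-positional* is defined in the same way with maximal cost.

**Theorem 9.** *Every multiplayer cost game with $n$ vertices and min-positional cost functions has a finite-memory forgiving Nash equilibrium with recovery time at most $n(n-1)$. Its outcomes from all initial vertices are generated by a single positional profile.*

The hypothesis is necessary if this conclusion is to hold on all unfoldings: for one player, the conclusion gives back Definition 8.

Following [5], $c_i$ is *cost-prefix-linear* if for every history $hv$ there are reals $a$ and $b\ge0$ with $c_i(h\rho)=a+b\,c_i(\rho)$ for all plays $\rho$ from $v$, where $0\cdot\pm\infty=0$.

**Theorem 10.** *If the cost functions in Theorem 9 are also max-positional and cost-prefix-linear, the equilibrium can be chosen with memory $n^4$.*

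Both theorems are proved in the Appendix.

## 4 Applications

### 4.1 Qualitative Objectives

Win/lose Borel objectives admit subgame perfect equilibria [25]. By Example 4, this fails as soon as the players rank three outcomes. Theorem 5 gives exact forgiving equilibria for arbitrary rankings of finitely many Borel outcomes.

A parity objective, with cost $0$ for winning and $1$ for losing, is prefix-independent, min-positional and max-positional [14]. It therefore satisfies the hypotheses of Theorem 10.

### 4.2 Classical Quantitative Objectives

Four kinds of cost are defined from edge prices in [5]:

- the *reachability price*: the sum of the prices up to the first visit to a goal set, or $+\infty$ if there is none;
- the *discounted price*, for a discount factor in $(0,1)$;
- the *average price*: the limit superior of the mean prices;
- the *price per reward*: the limit superior of the ratio of accumulated prices to accumulated rewards, where every cycle has positive total reward.

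For reachability we require non-negative prices, as otherwise even a single player may have no optimal play. All four costs are cost-prefix-linear [5]. Their finite zero-sum games have positional optimal strategies for both players [8,15,24]. An unfolding inherits prices, rewards and goals, so these costs are min-positional and max-positional. Theorem 10 gives the following.

**Corollary 11.** *Consider a game with $n$ vertices in which every player has a parity, discounted-price, average-price, price-per-reward or non-negative reachability-price objective. It has a forgiving Nash equilibrium with recovery time at most $n(n-1)$ and memory $n^4$. The players may have different kinds of objective, different prices and different discount factors.*

Theorem 9 also covers costs to which the finite-memory results of [5] do not apply.

One is the energy cost, which is shown there not to be cost-prefix-linear. It is the supremum of the accumulated prices, replaced by $+\infty$ above a threshold. Let $f(p)$ be the infimum of this supremum over the paths from $p$, and let $w$ denote the prices. Then $f(p)=\min_q\max\{0,w(p,q)+f(q)\}$, where $q$ ranges over the successors of $p$. Choosing a minimising $q$ at every node keeps all accumulated prices from $p$ at most $f(p)$. So the cost is min-positional.

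Another is the minimum of several average prices. It is min-positional: pick a cheapest simple cycle, steer to it from all nodes that can reach it, and repeat on the remaining nodes. Yet a hostile coalition may need infinite memory to play optimally. With two loops of equal length at one vertex, priced $(1,0)$ and $(0,1)$ per edge, it can impose cost $1$, but at most $1/2$ with finite memory.

### 4.3 Combining Qualitative and Quantitative Objectives

A mean-payoff parity cost equals the average price if a parity condition holds, and $+\infty$ otherwise. On a finite graph it is Borel and its finite values are bounded. Theorem 5 therefore gives forgiving $\varepsilon$-equilibria for every $\varepsilon>0$. This cost is not min-positional in general, and we do not claim exact forgiving equilibria for it.

## Technical Appendix

### A Two limits on the results

**Example 12.** Item 2 of Theorem 5 fails for $\varepsilon=0$, even under the hypotheses of [5]. Take the graph of Example 3, with the following costs.

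- Player 2 pays $1$ if the play ends in $B^\omega$, and $0$ otherwise.
- Player 1 pays $3$ if the play ends in $B^\omega$, and $2$ if it ends in $A^\omega$. Otherwise, let $L$ be the limit inferior of the lengths of the maximal blocks of $A$. He pays $1/L$ if $L$ is finite, and $1$ if not.

These costs are bounded, Borel and prefix-independent. Both zero-sum games on $G$ have positional optimal strategies. For $c_1$, both players stay at their own vertex. For $c_2$, player 2 always leaves $B$, and the value is $0$.

In a forgiving Nash equilibrium, no outcome $\langle\sigma\rangle_h$ could end in $B^\omega$, since player 2 can improve on it after every prefix. So player 2 always returns to $A$ eventually. Player 1 can then obtain $1/L$ for every $L$, whereas every play costs him a positive amount. Hence there is no forgiving Nash equilibrium. In particular, Definition 8 cannot be restricted to $G$ itself.

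**Remark 13.** The recovery time in Corollary 11 must grow at least linearly. In Example 4, replace each of $AB$ and $BA$ by a path with $N$ inner vertices, so that $n=2N+4$. There is still no subgame perfect equilibrium. So a forgiving Nash equilibrium fails to be an equilibrium after some history $h$.

Forced moves do not affect this property. We may therefore assume that $h$ ends in $A$ or $B$, and $h$ cannot consist of forced moves only. It thus ends with $N$ forced moves, and the recovery time exceeds $N=n/2-2$.

### B Proof of Theorem 9

For plays $\rho,\rho'$ with the same first vertex, write $\rho\preceq_i\rho'$ if $c_i(h\rho)\le c_i(h\rho')$ for every finite path $h$, possibly empty, that can precede them. This relation is transitive and is preserved by adding a common prefix. We apply it to paths of unfoldings through their labels.

**Lemma 14.** *If $c_i$ is min-positional, every unfolding $H$ has a successor choice $s$ such that, from every node, the $s$-path is $\preceq_i$ every infinite path.*

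*Proof.* Suppose not. Each of the finitely many choices $s$ is then strictly beaten from some node $p_s$ after some prefix $h_s$. For each $s$, add to $H$ a fresh chain labelled $h_s$ that leads to $p_s$. An optimal choice in the enlarged unfolding restricts to some $s$ on $H$. It is then not optimal from the start of the chain of $s$ (from $p_s$, if $h_s$ is empty), a contradiction. ∎

We define the main positional profile $\mu$ in stages. Suppose that it is defined on a set $S\subsetneq V$ with $\mu(S)\subseteq S$. Initially $S=\emptyset$. An *ending* extends $\mu$ to a set $D\subseteq V\setminus S$ in one of two ways:

- $D$ is the vertex set of a simple cycle, which $\mu$ follows; or
- $D=\{v\}$, and $\mu(v)$ is a successor of $v$ in $S$.

For $v\in S\cup D$, let $\rho_v$ be the play that follows $\mu$ from $v$. An *$i$-scheme* for the ending is an unfolding $K$ with the following properties.

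- **(K1)** $K$ contains the vertices of $S\cup D$ as nodes labelled by themselves, with the edges given by $\mu$. All other nodes have labels outside $S$.
- **(K2)** A node outside $S$ with label $v\in V_i$ has exactly one successor labelled $w$ for each $(v,w)\in E$. Every other node has exactly one successor.
- **(K3)** From every node outside $S$, some path of length at most $n(n-1)$ leads to a node of $D$.
- **(K4)** $\rho_v\preceq_i\pi$ for every $v\in D$ and every infinite path $\pi$ of $K$ from $v$.

**Lemma 15.** *Some ending has an $i$-scheme for every player $i$.*

*Proof.* Fix $r\in V\setminus S$. Let the players move from $r$ until the token enters $S$ or revisits a vertex. Each play of this finite game determines an ending: the edge into $S$, or the cycle just closed. It suffices to show that each player $i$ can force an ending with an $i$-scheme, since these strategies can then be played together.

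Suppose that $i$ cannot. By backward induction, the other players have a joint strategy $\tau$ that forces an ending without an $i$-scheme.

We build an unfolding $H$. It contains $S$ with the edges of $\mu$. Its other nodes are the simple paths from $r$ in $V\setminus S$ that are consistent with $\tau$, each labelled by its last vertex. For such a node $p$ and each move to a vertex $w$ that is consistent with $\tau$, there is one edge from $p$:

- to the node $w$, if $w\in S$;
- to the prefix of $p$ that ends in $w$, if $w$ occurs in $p$ (a *back edge*);
- to $pw$, otherwise (a *tree edge*).

Let $B$ be a strongly connected component of $H-S$ from which no other component of $H-S$ is reachable. It may be a single node without a loop. The subgraph $K$ on $B\cup S$ is an unfolding that satisfies (K2). Take $s$ as in Lemma 14 for $K$ and $c_i$, and follow $s$ from a node of $B$. The path either takes an edge into $S$ or ends by repeating a simple cycle of $B$.

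In the second case, traverse this cycle from a node $p$ of least length. The first back edge taken leads to a prefix at least as long as $p$. That prefix has already been visited, so it is $p$. The cycle therefore consists of tree edges followed by one back edge.

In both cases we have found, along $s$, a copy of an ending $D$ that arises from a play consistent with $\tau$. Identify the nodes of this copy with their labels. Then (K1) holds, and (K4) holds because $s$ agrees with $\mu$ on $S\cup D$.

For (K3), let $t$ be a node of $B$ of least length. Every node of $B$ is reachable from $t$ within $B$, and hence extends $t$. Let $p\in B\setminus\{t\}$. A path from $p$ to $t$ must use a back edge from an extension $q$ of $p$ to a proper prefix of $p$. As $p$ has at least two vertices and $q$ at most $n$, descending from $p$ to $q$ and taking this edge needs at most $n-1$ moves. At most $n-1$ such rounds lead to $t$. From $t$, at most $n-1$ tree edges lead to $D$. The total is at most $n(n-1)$.

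Thus $K$ is an $i$-scheme for $D$, contradicting the choice of $\tau$. ∎

Applying Lemma 15 repeatedly partitions $V$ into sets $D_1,\dots,D_m$ and defines $\mu$ on $V$. Put $S_t=D_1\cup\dots\cup D_{t-1}$, and let $K_{t,i}$ be an $i$-scheme of stage $t$. If $i$ owns no vertex of $D_t$, we take the scheme that consists of $S_t\cup D_t$ alone. We let different schemes share only nodes of $V$.

*The profile.* Its states are the nodes of all schemes, and the label of the current state is the current vertex. The states in $V$ are called *calm*. A play from $v$ starts in the calm state $v$.

- In a calm state $v$, the prescribed move is $\mu(v)$.
- In a non-calm state of $K_{t,i}$, the prescribed move follows a shortest path of $K_{t,i}$ to $D_t$.

The state is updated in the scheme that contains it, where a calm state in $D_t\cap V_i$ uses $K_{t,i}$. After a move to $w$, the new state is the successor labelled $w$ in this scheme. If there is none, the new state is the calm state $w$.

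By (K3), following the profile after any history leads to a calm state within $n(n-1)$ moves. From the calm state $v$, the outcome is $\rho_v$. It remains to show that
$$\rho_v\preceq_i\pi$$
for every play $\pi$ from a calm state $v$ in which only player $i$ deviates. By the definition of $\preceq_i$, the profile is then a Nash equilibrium after every history that leads to a calm state.

We use induction on the stage $t$ with $v\in D_t$. Until $\pi$ enters $S_t$, its states follow a path of $K_{t,i}$. If it never enters $S_t$, the claim is (K4). Otherwise $\pi=h\pi'$, where $\pi'$ starts at the first vertex $w\in S_t$, in a calm state. By induction, $\rho_w\preceq_i\pi'$. Since $h\rho_w$ labels a path of $K_{t,i}$ from $v$, (K4) gives
$$\rho_v\preceq_i h\rho_w\preceq_i h\pi'=\pi.\qquad∎$$

### C Proof of Theorem 10

Fix a player $i$. By cost-prefix-linearity, $c_i(\rho)\le c_i(\rho')$ implies $\rho\preceq_i\rho'$ for plays with the same first vertex. For a node $p$ of an unfolding, let $m(p)$ be the least cost of an infinite path from $p$.

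**Lemma 16.** *Let $p,q$ be nodes of an unfolding with the same label. One of them can be given all successors of the other, in addition to its own, without changing $m$ at any node.*

*Proof.* Assume that $m(p)\le m(q)$, and that giving $p$ the successors of $q$ lowers $m$ somewhere. Then it lowers $m(p)$. Otherwise every new path could be replaced, from its first visit to $p$, by an old one that is no more costly.

So the path from $p$ under an optimal positional choice in the new graph costs less than $m(p)$, and it starts with a new edge. If it never returned to $p$, it would have the labels of an old path from $q$ and cost at least $m(q)$. Hence its label sequence is $\alpha^\omega$, where $\alpha$ labels an old path from $q$ to $p$, last node omitted, and
$$c_i(\alpha^\omega)<m(p).$$

Let $\pi$ be an optimal, ultimately periodic old path from $p$. Apply max-positionality to the unfolding whose only choice is between a loop labelled $\alpha$ and an exit along $\pi$. This gives
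$$m(q)\le c_i(\alpha\pi)\le\max\{c_i(\alpha^\omega),c_i(\pi)\}=m(p),$$
so $m(p)=m(q)$.

Suppose that giving $q$ the successors of $p$ also lowers $m$. By symmetry, an old path from $p$ to $q$ has a label sequence $\beta$ with $c_i(\beta^\omega)<m(p)$. Max-positionality for the two loops $\alpha$ and $\beta$ gives
$$c_i((\beta\alpha)^\omega)\le\max\{c_i(\alpha^\omega),c_i(\beta^\omega)\}<m(p).$$
This is impossible, as $(\beta\alpha)^\omega$ labels an old path from $p$. ∎

Let $K$ be an $i$-scheme for an ending $D$. We compress it. Add edges to $K$ to obtain an unfolding $K'$ that is maximal among those with the same nodes and the same function $m$. By Lemma 16, the successor sets in $K'$ of nodes with the same label are totally ordered by inclusion. For every label $w$ that occurs, let $\gamma(w)$ be a node labelled $w$ with the smallest successor set.

Let $\nu$ agree with $\mu$ on $S\cup D$, and map every other node to the next node on a shortest path of $K$ to $D$. The compressed scheme $K^\circ$ consists of $S\cup D$, the nodes $\gamma(w)$, and their iterates under $\nu$. Each node $p$ keeps its edge to $\nu(p)$. If $p\notin S$ has a label $v\in V_i$, it also gets an edge to $\gamma(w)$ for each $(v,w)\in E$ such that $w$ is not the label of $\nu(p)$. Properties (K1)–(K3) are preserved.

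For (K4), let $p_0p_1\dots$ be a path of $K^\circ$ from $v\in D$. Put $q_0=p_0$, and let $q_{k+1}$ be the successor of $p_k$ in $K$ with the label of $p_{k+1}$. Each $p_k$ is either $q_k$ or the node $\gamma(w)$ for the label $w$ of $q_k$. In both cases, every successor of $p_k$ in $K'$ is a successor of $q_k$. So $q_0q_1\dots$ is a path of $K'$ with the same labels. Its cost is at least $m(v)=c_i(\rho_v)$, which proves (K4).

The scheme $K^\circ$ has at most $n\cdot n(n-1)$ nodes outside $S\cup D$. There are at most $n$ pairs $(t,i)$ such that $i$ owns a vertex of $D_t$, and the other schemes add no nodes. Together with the $n$ calm states and one initial state, the Mealy automaton has at most
$$n^3(n-1)+n+1\ \le\ n^4$$
states for $n\ge2$. For $n=1$ there is only one play, and one state suffices. ∎
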